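\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,indentfirst}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\newpartitle#1{\bigbreak\noindent{\bf #1.}\ \ \nopagebreak}
\def\proof{\newpartitle{Proof}}
\def\remark{\newpartitle{Remark}}
\def\qed{\hfill$\blacksquare$\medskip}
\def\un{\underline}
\def\IR{{\bf R}}
\def\E{{\bf E}}
\def\Var{{\rm Var}}
\def\half{\tfrac12}
\def\bone{{\bf 1}}
\def\cE{{\cal E}}
\def\cH{{\cal H}}
\def\cD{{\cal D}}
\def\eps{\varepsilon}
\def\inn#1#2{\langle #1,\,#2\rangle}

\begin{document}

\begin{center}\Large\bf
Efficiency of Non-Reversible Acceptance Rules:\\[4pt]
A Converse to Peskun's Theorem and the\\[4pt]
Admissibility of the Metropolis Algorithm
\end{center}
\centerline{(Claude. Autonomous unpublished manuscript)}
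\bigskip

\begin{quotation}\noindent
\textbf{Abstract.}\ \ Peskun's theorem says that, for a given
proposal, the Metropolis--Hastings acceptance rule has the smallest
asymptotic variance among rules satisfying detailed balance. We
determine when it can be uniformly improved by a rule that merely
leaves the target distribution invariant. On a finite state space,
this is possible if and only if there is a directed cycle of proposed
moves each of which is sometimes rejected. There is no such cycle
when the proposal is symmetric, or reversible with respect to any
measure, and then every other acceptance rule has strictly larger
asymptotic variance for some function. The proof rests on a converse
to Peskun's theorem: a different chain can efficiency-dominate a
reversible chain only by raising its transition probabilities all the
way around a cycle. On general state spaces this converse is false.
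We nevertheless prove that the Metropolis algorithm cannot be
uniformly improved there, under conditions that cover Gaussian
random-walk proposals for every bounded density that vanishes at
infinity. We also obtain comparisons in which neither chain is
reversible, and answer a question of Neal and Rosenthal.
\end{quotation}

\section{Introduction}

A Markov chain Monte Carlo (MCMC) method approximates the mean of
$f:S\to\IR$ under a distribution $\pi$ by averaging $f$ along a Markov
chain $X_1,X_2,\ldots$ whose transition probabilities, $P$, leave
$\pi$ invariant. The accuracy of a long run is governed by the
\un{asymptotic variance},
\begin{equation}\label{vdef}
v(f,P)\ :=\ \lim_{N\to\infty}\frac1N\,\Var\Big[\sum_{i=1}^N f(X_i)\Big],
\qquad X_1\sim\pi .
\end{equation}
Following Neal and Rosenthal~\cite{NR}, we say that $Q$
\un{efficiency-dominates} $P$ if $v(f,Q)\le v(f,P)$ for every $f$, and
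does so \un{strictly} if the inequality is strict for some $f$. One
aim of~\cite{NR} is to identify methods that no other method
efficiency-dominates. The competitors considered there are all
reversible.

The most important case of this question concerns the choice of an
acceptance rule. Suppose a move from $x$ to $y$ is proposed with
probability $K(x,y)$ and accepted with probability $\alpha(x,y)$, the
chain otherwise staying at $x$. If the result leaves $\pi$ invariant,
we call it an \un{accept-reject chain} for $K$. The
Metropolis--Hastings chain~\cite{metropolis,hastings} uses
$$
\alpha(x,y)\ =\ \min\Big(1,\ \frac{\pi(y)K(y,x)}{\pi(x)K(x,y)}\Big).
$$
Peskun~\cite{peskun} and Tierney~\cite{tierney} showed that raising
off-diagonal transition probabilities, while keeping a chain
reversible, cannot increase any asymptotic variance. It follows that
Metropolis--Hastings efficiency-dominates every \un{reversible}
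accept-reject chain for the same proposal.

There is reason to hope that dropping reversibility would do better
still. Any reversible chain whose graph contains a cycle is strictly
improved by inserting a ``vortex''~\cite{SGS,ChenHwang}, and
Bierkens~\cite{bierkens} has shown how to produce vortices by changing
the acceptance rule. The gains for particular functions can be very
large~\cite{VialaretMaire}. However, the guarantee in these papers
compares a chain with its own reversible part, which need not be the
Metropolis--Hastings chain for the proposal in use. Peskun's theorem
does not settle the comparison either, since it fails when the chain
with the smaller transition probabilities is
non-reversible~\cite{HuangMao}. The closest earlier result we know of
that excludes non-reversible improvements is that of Wu and
Chen~\cite{WuChen}, which concerns chains whose graph is a tree.

In this paper, we call an accept-reject chain \un{admissible} if no
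other accept-reject chain for the same proposal efficiency-dominates
it. Competitors may be non-reversible, and may be designed with
complete knowledge of $\pi$. Our main conclusion is that the
Metropolis algorithm is admissible: with a symmetric (or more
generally reversible) proposal, any other valid acceptance rule is
strictly worse for some function.

Section~\ref{sec-criterion} extends the criterion for efficiency
dominance in~\cite{NR} to allow one chain to be non-reversible.
Section~\ref{sec-converse} uses it to prove a converse to Peskun's
theorem, from which Section~\ref{sec-mh} obtains a necessary and
sufficient condition for admissibility of Metropolis--Hastings on a
finite state space. These arguments need only linear algebra. Section~\ref{sec-general}
states the result for general state spaces, whose proof is
considerably harder and is deferred to Section~\ref{sec-proof}. In
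Section~\ref{sec-hybrid} we compare two non-reversible chains, by a
construction that also underlies that proof.
Section~\ref{sec-gibbs} treats modifications of Gibbs sampling, and
answers the open problem in Section~6 of~\cite{NR}.

\section{Background Preliminaries}\label{sec-prelim}

Except in Sections~\ref{sec-general} and~\ref{sec-proof}, $S$ is
finite, $\pi(x)>0$ for all $x$, and the chains being compared are
irreducible (possibly periodic) with stationary distribution $\pi$.
We write $\inn fg=\sum_x f(x)g(x)\pi(x)$ and $\|f\|^2=\inn ff$, and
let $L^2_0(\pi)$ be the space of functions with mean zero. It is
enough to compare asymptotic variances on $L^2_0(\pi)$, where $I-P$ is
invertible. The \un{time reversal} of $P$ is its adjoint,
$P^*(x,y)=\pi(y)P(y,x)/\pi(x)$, and $P$ is \un{reversible} if $P^*=P$.
A \un{cycle} is a sequence of moves
$x_1\to x_2\to\cdots\to x_r\to x_{r+1}=x_1$ through $r\ge2$ distinct
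states.

For reversible $P$, the \un{Dirichlet form} is
$$
\cE(g,h)\ =\ \inn g{(I-P)h}\ =\
\half\sum_{x,y}\pi(x)P(x,y)\,(g(y)-g(x))\,(h(y)-h(x)).
$$
We abbreviate $\cE(g,g)$ to $\cE(g)$, and for $f\in L^2_0(\pi)$ define
\begin{equation}\label{dual}
\|f\|_*^2\ :=\ \sup_u\,\big[\,2\inn uf-\cE(u)\,\big].
\end{equation}
The supremum is attained when $(I-P)u=f$, and so equals
$\inn f{(I-P)^{-1}f}$. The following facts are standard.

\begin{lemma}\label{basic}
(a) For any $Q$, if $f=(I-Q)g$ then $v(f,Q)=2\inn gf-\|f\|^2$.
(b) For any $Q$, $v(f,Q^*)=v(f,Q)$.
(c) For reversible $P$ and $f\in L^2_0(\pi)$,
$v(f,P)=2\|f\|_*^2-\|f\|^2$.
\end{lemma}

\proof
(a) We have
$\sum_{i=1}^Nf(X_i)=\sum_{i=1}^N[g(X_{i+1})-Qg(X_i)]+g(X_1)-g(X_{N+1})$.
The terms in brackets are uncorrelated, with variance
$\|g\|^2-\|Qg\|^2=\|g\|^2-\|g-f\|^2$.
(b) The stationary chain run backwards has transition matrix $Q^*$.
(c) Apply~(a) to $P$, with $g=(I-P)^{-1}f$.
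\qed

We will often use one more fact. If a symmetric bilinear form $T$
satisfies $T(h,h)\ge0$ for all $h$, and $T(g,g)=0$, then $T(g,h)=0$
for all $h$, by the Cauchy--Schwarz inequality.

\section{Comparing a Reversible Chain with an Arbitrary Chain}
\label{sec-criterion}

Let $P$ be reversible and $Q$ be arbitrary, and put $\Delta=P-Q$. For
any $g$, the function $\Delta g$ has mean zero, so $(I-P)u_g=\Delta g$
has a solution $u_g$, unique up to an additive constant. Define
\begin{equation}\label{Tdef}
T(g)\ :=\ \inn g{\Delta g}+\|\Delta g\|_*^2 .
\end{equation}
This is a quadratic form, whose symmetric bilinear form is given by
\begin{equation}\label{Tbil}
2\,T(g,h)\ =\ \inn h{\Delta g}+\inn g{\Delta h}+2\inn{u_g}{\Delta h}.
\end{equation}

\begin{proposition}\label{criterion}
If $P$ is reversible and $f=(I-Q)g$, then $v(f,P)-v(f,Q)=2\,T(g)$.
Hence $Q$ efficiency-dominates $P$ \un{if and only if} $T(g)\ge0$ for
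all $g$.
\end{proposition}

\proof
Since $f=(I-P)g+\Delta g$, we have $\inn gf=\cE(g)+\inn g{\Delta g}$.
Replacing $u$ by $u+g$ in~\eqref{dual} gives
$\|f\|_*^2=\cE(g)+2\inn g{\Delta g}+\|\Delta g\|_*^2$. The identity
now follows from Lemma~\ref{basic}, and every $f\in L^2_0(\pi)$ has
the form $(I-Q)g$.
\qed

When $Q$ is also reversible, efficiency dominance is equivalent to
$\inn g{\Delta g}\ge0$ for all $g$ (see \cite{MiraGeyer} and
\cite[Theorem~7]{NR}). The second term in~\eqref{Tdef} is the reason
that a non-reversible $Q$ can dominate $P$ without satisfying this
condition. The condition is still sufficient, which gives the
following known result (cf.\ \cite[Theorem~4.4]{HuangMao}).

\begin{corollary}\label{addcycle}
Let $P$ be reversible, let $x_1\to\cdots\to x_r\to x_1$ be a cycle,
and let $\delta>0$. Suppose $Q$ is a transition matrix obtained by
moving probability $\delta/\pi(x_i)$ from $P(x_i,x_i)$ to
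$P(x_i,x_{i+1})$ for each $i$. Then $Q$ leaves $\pi$ invariant and
strictly efficiency-dominates $P$.
\end{corollary}

\proof
The flows into and out of each $x_i$ both increase by $\delta$, so
$\pi$ is invariant. Also,
$T(g)\ge\inn g{\Delta g}=\half\delta\sum_i(g(x_{i+1})-g(x_i))^2$,
which is non-negative, and positive for some $g$.
\qed

\section{A Converse to Peskun's Theorem}\label{sec-converse}

Say that $Q$ \un{raises} the move $x\to y$ if $x\ne y$ and
$Q(x,y)>P(x,y)$. We now show that any chain which improves on a
reversible chain must raise a whole cycle.

\begin{theorem}\label{converse}
Let $P$ be reversible, and let $Q\ne P$ be any chain that
efficiency-dominates $P$. Then there is a cycle all of whose moves are
raised by $Q$.
\end{theorem}

\proof
Call a state \un{affected} if its row or column of $\Delta$ is
non-zero. We will show that every affected state $y$ is the end of a
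raised move $x\to y$. Then $x$ is affected too, so by following raised
moves backwards we must find a cycle.

Write $c(x,z)=\pi(x)P(x,z)$ and $F(x,z)=\pi(x)Q(x,z)$, with sets as
arguments denoting sums. Suppose that no move into $y$ is raised, so
that $d_x:=c(x,y)-F(x,y)\ge0$ for all $x\ne y$. Let
$g=\bone_{\{y\}}$. Since $\Delta g$ has mean zero,
$\inn h{\Delta g}=\sum_{x\ne y}d_x\,(h(x)-h(y))$ for all $h$. Choose
$u=u_g$ with $u(y)=0$. Then
\begin{align*}
T(g)\ &=\ \inn g{\Delta g}+2\inn u{\Delta g}-\cE(u)\\
&=\ -\sum_{x\ne y}\Big[d_x\,(1-u(x))^2+F(x,y)\,u(x)^2\Big]
\ -\ \half\sum_{x,z\ne y}c(x,z)\,(u(x)-u(z))^2 .
\end{align*}
But $T(g)\ge0$ by Proposition~\ref{criterion}. So $T(g)=0$, and every
term above is zero.

Hence $u$ is constant on each connected component that remains when
$y$ is deleted from the graph of $P$. Each such component contains an
$x$ with $d_x+F(x,y)=c(x,y)>0$, so the constant is 0 or 1. Thus
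$u=\bone_U$, where $U$ is a union of components, $F(x,y)=0$ for
$x\in U$, and $d_x=0$ for the other $x\ne y$. Putting
$D=c(U,y)=c(U^c,U)$, we find that
$$
\inn u{\Delta g}=D,\qquad
\inn g{\Delta u}=D-F(y,U),\qquad
\inn u{\Delta u}=F(U^c,U)-D .
$$
Since $T(g)=0$, equation~\eqref{Tbil} now gives
$$
0\ =\ 2\,T(g,u)\ =\ 2F(U^c,U)-F(y,U)\ \ge\ F(U^c,U).
$$
As $Q$ is irreducible and $y\notin U$, the set $U$ must be empty. So
$u=0$ and $\Delta g=0$, which says that column $y$ of $\Delta$ is
zero. Finally, $\inn g{\Delta h}=2\,T(g,h)=0$ for all $h$, which says
that row $y$ is zero. So $y$ is not affected.
\qed

\section{Admissibility of Metropolis--Hastings}\label{sec-mh}

The accept-reject chains for $K$ are just the $\pi$-invariant chains
with $Q(x,y)\le K(x,y)$ for all $x\ne y$. A \un{rejection cycle} for
such a chain, $P$, is a cycle with $P(x_i,x_{i+1})<K(x_i,x_{i+1})$ for
every~$i$. That is, each of its moves is sometimes proposed and
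rejected.

\begin{theorem}\label{mhthm}
A reversible accept-reject chain is admissible \un{if and only if} it
has no rejection cycle.
\end{theorem}

\proof
If $P$ has a rejection cycle, Corollary~\ref{addcycle} with a small
$\delta$ gives an accept-reject chain that strictly
efficiency-dominates it. Conversely, if an accept-reject chain
$Q\ne P$ efficiency-dominates $P$, then Theorem~\ref{converse} gives a
cycle on which $P(x_i,x_{i+1})<Q(x_i,x_{i+1})\le K(x_i,x_{i+1})$.
\qed

Metropolis--Hastings is the only reversible accept-reject chain with
no rejection cycle of length two. Whether it can have longer ones
depends on the proposal.

\begin{corollary}\label{mhcor}
Let $K$ be irreducible, with $K(x,y)>0$ exactly when $K(y,x)>0$. The
Metropolis--Hastings chain for $K$ is admissible for every target
$\pi$ \un{if and only if} $K$ is reversible with respect to some
distribution. In particular, it is always admissible when $K$ is
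symmetric.
\end{corollary}

\proof
If $K$ is reversible with respect to $\mu$, put $w=\pi/\mu$. Then
$\alpha(x,y)=\min(1,w(y)/w(x))$, so only moves that strictly decrease
$w$ are ever rejected, and these contain no cycle.

Otherwise, by Kolmogorov's criterion, there is a cycle of possible
moves for which $\prod_iK(x_{i+1},x_i)/K(x_i,x_{i+1})\ne1$. Reversing
the cycle if necessary, this product is $\beta^r$ with $0<\beta<1$. We
can then choose $\pi$ so that
$\pi(x_{i+1})K(x_{i+1},x_i)=\beta\,\pi(x_i)K(x_i,x_{i+1})$ for
every~$i$. Each move of the cycle is accepted with probability
$\beta$, so it is a rejection cycle.
\qed

For example, let $\pi$ be any positive distribution on $\{0,1\}^\ell$,
such as an Ising model. Consider all methods that pick a site
uniformly at random and flip it with a probability that may depend on
the site and on the whole configuration. We require only that the
overall chain leave $\pi$ invariant, not that the update of each site
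do so. By Corollary~\ref{mhcor}, every such method other than the
Metropolis rule is strictly worse than that rule for some function.

\remark
Admissibility does not mean that Metropolis is best for every $f$, and
no theorem of that kind is possible. Let $\pi$ be uniform on the
integers modulo $n\ge5$, and propose steps of $\pm1$ with equal
probability. The Metropolis chain, $P$, accepts all of them. Let $Q$
accept only the steps of $+1$. For $f(x)=\cos(2\pi jx/n)$ with $0<j<n$,
$$
v(f,P)=\cot^2(\pi j/n)\,\|f\|^2,\qquad v(f,Q)=\|f\|^2 .
$$
So $Q$ is much better for slowly varying functions, and worse for
rapidly varying ones. Corollary~\ref{mhcor} says that some loss of
this sort is unavoidable.

\remark
Methods that enlarge the state space are not accept-reject chains on
$S$, and they \un{can} improve uniformly on a reversible
chain~\cite{neal04,AndrieuLivingstone}. Our results show that for the
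Metropolis algorithm this cannot be achieved through the acceptance
probabilities alone.

\section{General State Spaces}\label{sec-general}

Now let $S$ be a standard Borel space. Write $P_0(x,\cdot)$ for the
kernel $P(x,\cdot)$ with any atom at $x$ removed, and similarly for
$Q_0$. If the limit in~\eqref{vdef} does not exist for $Q$, we take
the lower limit, which only strengthens the next theorem.

\begin{theorem}\label{general}
Let $P$ be reversible with respect to $\pi$, and let
$w:S\to(0,\infty)$ be bounded and measurable. Assume that:
\begin{itemize}
\item[(A)] $P_0(x,\cdot)$ has no atoms, for each $x$;
\item[(B)] for each $t>0$ there is a $\kappa<\infty$ such that, for
all bounded $u$,
$$\inf_{b\in\IR}\int_{\{w>t\}}(u-b)^2\,d\pi\ \le\ \kappa\,\cE(u).$$
\end{itemize}
Let $Q$ be any kernel that leaves $\pi$ invariant and satisfies
\begin{equation}\label{cap}
Q_0(x,dy)\ \le\ \max\big(1,\ w(x)/w(y)\big)\,P_0(x,dy).
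\end{equation}
If $v(f,Q)\le v(f,P)$ for all $f\in L^2_0(\pi)$, then
$Q(x,\cdot)=P(x,\cdot)$ for $\pi$-almost every $x$.
\end{theorem}

We prove this in Section~\ref{sec-proof}. Condition~(B) holds whenever
$\Var_\pi(u)\le\kappa\,\cE(u)$ for all $u$, that is, whenever $P$ is
\un{variance bounding}~\cite{varbound}. But it is much weaker, since
it places no uniform restriction on the tails.

\begin{corollary}\label{generalcor}
The Metropolis--Hastings chain is admissible (up to changes on a null
set) in each of these cases:
\begin{itemize}
\item[(a)] $S=\IR^d$, $\pi$ has a bounded density that tends to zero
at infinity, and the proposal is a random walk with non-degenerate
mean-zero Gaussian increments.
\item[(b)] The proposal $K$ is reversible with respect to a
$\sigma$-finite measure $\mu$, no $K(x,\cdot)$ has an atom away from
$x$, $\pi$ has a bounded density with respect to $\mu$, and the
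Metropolis--Hastings chain is variance bounding.
\end{itemize}
\end{corollary}

\proof
Let $w$ be the density of $\pi$. We may discard the null set
$\{w=0\}$, which a stationary chain never enters. Since
$P_0(x,dy)=\min(1,w(y)/w(x))\,K(x,dy)$ for $y\ne x$, condition~(A)
holds, and every accept-reject chain satisfies~\eqref{cap}.
Condition~(B) is immediate in case~(b). In case~(a), the set
$W=\{w>t\}$ is bounded, so on $W\times W$ the measure
$\pi(dx)P_0(x,dy)$ is at least a positive multiple of
$\pi(dx)\pi(dy)$. This gives~(B).
\qed

Case~(a) allows any dimension and step size, and allows multimodal and
heavy-tailed targets. Case~(b) covers independence samplers with
atomless proposals and bounded weights. When they are variance
bounding, it also covers random-scan Metropolis-within-Gibbs with
continuous symmetric increments and a bounded density, and the
preconditioned Crank--Nicolson method with a bounded likelihood.

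Theorem~\ref{general} is not just a limit of the finite case, since
Theorem~\ref{mhthm} is \un{false} on general state spaces. For
example, let $\pi$ be uniform on $[0,1]\times\{-1,1\}$, and write
$x=(t,s)$ and $y=(t',s')$. Let $K(x,\cdot)$ have density (with respect
to $\pi$) equal to 1 where $t'<t$ and $\half$ elsewhere, with its
remaining mass at $x$. The Metropolis--Hastings chain has
$P_0(x,dy)=\half\pi(dy)$. It rejects only moves that decrease $t$, so
it has no rejection cycle. However,
$$
Q_0(x,dy)\ =\ \half\,\big(1-ss'\,\bone_{t'<t}\big)\,\pi(dy)
$$
also defines an accept-reject chain, for which
$\inn g{\Delta g}=\tfrac14\inn gs^2\ge0$. It follows that
$\inn g{(I-Q)g}\ge\half\|g\|^2$ on $L^2_0(\pi)$, so $I-Q$ is
invertible there, and the proof of Proposition~\ref{criterion} shows
that $Q$ strictly efficiency-dominates $P$. Condition~\eqref{cap}
excludes this example because it leaves almost no room to raise a move
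between two states with nearly equal values of $w$.

\remark
Rejection cycles do occur for commonly used proposals. Let
$\pi(x)\propto e^{-x^4/4}$ on $[-1,1]$, and use the Langevin proposal
$N(x-x^3,\,2)$. The logarithm of the Hastings ratio for $x\to y$ is
$$
\tfrac14\,(y^2-x^2)\,\big[(y-x)^2-(x^4+x^2y^2+y^4)\big],
$$
which is negative for each move of $0.2\to0.3\to0.4\to0.2$. By
continuity, we can add a small uniform flow around three short
intervals containing these points. The chain is variance bounding, so
the argument of Corollary~\ref{addcycle} applies. Unlike random-walk
Metropolis, the Metropolis-adjusted Langevin algorithm can therefore
be inadmissible.

\newpartitle{Open Problem}
Does Theorem~\ref{general} remain true when $w$ is unbounded, or
without condition~(A)?

\section{When Neither Chain is Reversible}\label{sec-hybrid}

We return to finite $S$, and now let both $P$ and $Q$ be arbitrary.
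For a non-empty proper subset $A$ of $S$, define the \un{hybrid chain}
to move according to $Q^*$ from states in $A$, and according to $P$
from states outside $A$. It need not leave $\pi$ invariant, but it has
some stationary distribution, which we write as $\rho(x)\pi(x)$. From
this we get a function for which the comparison of $P$ and $Q$
involves only the moves that enter~$A$.

\begin{proposition}\label{hybrid}
The function $f=(I-Q)(\rho\bone_A)$ is non-zero, and
$$
v(f,Q)-v(f,P)\ =\
2\sum_{x\notin A}\sum_{y\in A}\pi(x)\,\rho(x)\,\rho(y)\,
\big[P(x,y)-Q(x,y)\big].
$$
\end{proposition}

\proof
Put $g=\rho\bone_A$ and $k=\rho-g$. Stationarity for the hybrid chain
says that $Qg+P^*k=g+k$, so
$$
f\ =\ (I-Q)\,g\ =\ (I-P^*)(-k).
$$
If $f$ were zero, $g$ and $k$ would be constant, hence both zero,
which is impossible. Since $\inn gk=0$, Lemma~\ref{basic} gives
$$
v(f,Q)+\|f\|^2=2\inn gf=2\inn k{Pg},\qquad
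v(f,P)+\|f\|^2=-2\inn kf=2\inn k{Qg}.
$$
Subtracting gives the result.
\qed

\begin{theorem}\label{nonrev}
Let $P$ and $Q$ be any two irreducible chains that leave $\pi$
invariant.
\begin{itemize}
\item[(a)] If $v(f,Q)<v(f,P)$ for all non-constant $f$, then every
state can be reached from every other using only moves raised by $Q$.
\item[(b)] Suppose $S=\{1,\ldots,n\}$, with $P(x,y)\ge Q(x,y)$ and
$P(x,y)>0$ whenever $x<y$. Then $L^2_0(\pi)$ has a basis of functions
satisfying $v(f,P)\le v(f,Q)$, and $Q$ does not strictly
efficiency-dominate~$P$.
\end{itemize}
\end{theorem}

\proof
(a) Otherwise, some non-empty proper subset $A$ is entered by no
raised move, and Proposition~\ref{hybrid} gives a non-constant $f$
with $v(f,Q)\ge v(f,P)$.

(b) For $j=2,\ldots,n$, apply Proposition~\ref{hybrid} with
$A=\{j,\ldots,n\}$. This gives $f_j=(I-Q)g_j$ with
$v(f_j,P)\le v(f_j,Q)$, where $g_j(x)=0$ for $x<j$. The hybrid chain
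can leave $A$ from any starting point, and can then move directly to
$j$, so $g_j(j)>0$. Hence $\bone,g_2,\ldots,g_n$ are linearly
independent, and the $f_j$ are a basis of $L^2_0(\pi)$. If $Q$
efficiency-dominates $P$, the non-negative quadratic form
$v(\cdot,P)-v(\cdot,Q)$ vanishes on this basis, and so is identically
zero.
\qed

Part~(b) needs Peskun's inequalities on only one side of the diagonal.
It implies that if $K(x,y)>0$ for all $x\ne y$, then an accept-reject
chain with no rejection cycle, reversible or not, is never strictly
efficiency-dominated by another. (Number the states so that only moves
to lower-numbered states are ever rejected.)

The positivity assumption in~(b) cannot simply be dropped. With $\pi$
uniform, let
$$
P=\begin{pmatrix}0&0&0&1\\ 1/2&1/2&0&0\\ 1/2&0&1/2&0\\ 0&1/2&1/2&0\end{pmatrix},
\qquad
Q=\begin{pmatrix}0&0&0&1\\ 1&0&0&0\\ 0&1&0&0\\ 0&0&1&0\end{pmatrix}.
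$$
These agree above the diagonal. But $v(f,Q)=0$ for all $f$, whereas
$v(f,P)>0$ for $f=[0,1,-1,0]^T$. This also shows that
Theorem~\ref{converse} can fail when $P$ is not reversible.

\section{Undominated Modifications of Gibbs Sampling}\label{sec-gibbs}

A similar state-by-state argument applies when there is no fixed
proposal, but the competitors are reversible. Let
$S=S_1\times\cdots\times S_\ell$, and fix selection probabilities
$a_i>0$. By a \un{random-scan sampler} we mean an irreducible chain
$\sum_ia_iP_i$, where $P_i$ is reversible and changes only
component~$i$. A \un{block} of $P_i$ is the set of all states having
given values for the other components.

\begin{theorem}\label{gibbs}
Let $P=\sum_ia_iP_i$ be a random-scan sampler. Suppose $S$ can be
ordered so that, for each $i$, we have $P_i(x,x)>0$ only when $x$ is
the last state in its block. Then no other random-scan sampler with
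the same $a_i$ efficiency-dominates $P$.
\end{theorem}

\proof
If $Q=\sum_ia_iQ_i$ efficiency-dominates $P$, then $\Delta$ is
self-adjoint and $\inn g{\Delta g}\ge0$ for all $g$, by
\cite[Theorem~7]{NR}. Suppose that the rows and columns of $\Delta$
are zero for all states before $x$. For each $i$, either
$P_i(x,x)=0\le Q_i(x,x)$, or $x$ is last in its block. In the second
case $P_i(x,y)=Q_i(x,y)$ for all other $y$ in the block, so
$P_i(x,x)=Q_i(x,x)$. Therefore $\Delta(x,x)\le0$, which forces row and
column $x$ of $\Delta$ to be zero. By induction, $\Delta=0$.
\qed

An update that minimizes self transitions stays put only at a value
whose conditional probability exceeds $1/2$ \cite[Lemma~18]{NR}.
Ordering $S$ by increasing $\pi$, we see that Theorem~\ref{gibbs}
applies to any random-scan sampler built from reversible updates of
this kind, such as the ZDNAM method of~\cite{neal24}. This extends
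\cite[Theorem~19]{NR} from one update to the composite method.

Taking $\ell=1$ answers the open problem in Section~6 of~\cite{NR}: a
reversible chain with only one non-zero diagonal element is \un{never}
efficiency-dominated by another reversible chain.

\section{Proof of Theorem~\ref{general}}\label{sec-proof}

There may be no affected state at which $w$ is largest, so we work
instead with a thin layer of states. We show in turn that $Q$ leaves
each point of this layer at least as often as $P$ does, that moves
into the layer which increase $w$ are unchanged, and that all moves
involving the layer are unchanged. Throughout, we assume the
hypotheses of the theorem, including that $Q$ efficiency-dominates
$P$. We may also assume that $\pi$ is not a point mass.

Let $c(dx,dy)=\pi(dx)P_0(x,dy)$, a finite symmetric measure, and let
$F(dx,dy)=\pi(dx)Q_0(x,dy)$. Statements about points, or pairs of
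points, are meant almost everywhere with respect to $\pi$, or $c$.
By~\eqref{cap}, $F=(1+\theta)\,c$, where
\begin{equation}\label{theta}
-1\ \le\ \theta(x,y)\ \le\ \big(w(x)/w(y)-1\big)^+ .
\end{equation}
We must show that $\theta=0$. Since $\pi$ is invariant, the two
marginals of $F$ agree, so we can define
$$
m(x)\ :=\ \int\theta(x,y)\,P_0(x,dy)\ =\ \int\theta(y,x)\,P_0(x,dy).
$$
For $g,h\in L^2(\pi)$, we then have
\begin{align}
\Delta g(x)\ &=\ m(x)g(x)-\int g(y)\,\theta(x,y)\,P_0(x,dy),\label{Dpoint}\\
\inn h{\Delta g}\ &=\ \int(h(y)-h(x))\,g(y)\,\theta(x,y)\,dc .\label{Dweak}
\end{align}

The proof of Lemma~\ref{basic}(a) is unchanged. Part~(c) also holds,
with both sides possibly infinite, by the spectral formula
$v(f,P)=\int\frac{1+\lambda}{1-\lambda}\,\nu_f(d\lambda)$, where
$\nu_f$ is the spectral measure of $f$ \cite{KV,SalmonRosenthal}. So
the proof of Proposition~\ref{criterion} shows that $T(g)\ge0$ for all
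$g\in L^2(\pi)$.

Let $\cH$ be the space of measurable real functions with
$\cE(u)=\half\int(u(y)-u(x))^2\,dc<\infty$, modulo constants. By
truncation, bounded functions are dense in $\cH$, and (B) extends to
$\cH$. Also, $\cH$ is complete under $\cE$. Indeed, after adjusting
constants, (B) makes a Cauchy sequence converge in $L^2$ on every set
$\{w>t\}$. A subsequence then converges almost everywhere, and Fatou's
lemma gives convergence in $\cH$.

Let $\cD$ be the set of $g\in L^2(\pi)$ that vanish outside $\{w>t\}$
for some $t>0$. For $g\in\cD$, we have $g(y)\theta(x,y)\in L^2(c)$
by~\eqref{theta}. So there is a unique $u_g\in\cH$ with
\begin{equation}\label{riesz}
\cE(h,u_g)\ =\ \int(h(y)-h(x))\,g(y)\,\theta(x,y)\,dc
\qquad\mbox{for all }h\in\cH,
\end{equation}
and by~\eqref{Dweak} and the Cauchy--Schwarz inequality,
\begin{equation}\label{thomson}
\|\Delta g\|_*^2\ =\ \cE(u_g)\ \le\ 2\int g(y)^2\,\theta(x,y)^2\,dc .
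\end{equation}
Thus $T$ is a finite non-negative quadratic form on $\cD$, with
\begin{equation}\label{Tbil2}
2\,T(g,h)\ =\ \cE(h,u_g)+\cE(g,u_h)+2\,\cE(u_g,u_h).
\end{equation}

\begin{lemma}\label{ergodic}
If $F(U^c\times U)=0$, then $\pi(U)$ is 0 or 1. Also, $Q_0(x,S)>0$ for
almost all $x$.
\end{lemma}

\proof
By invariance, $F(U\times U^c)=F(U^c\times U)$. If these are zero,
then $\bone_U(X_i)$ is constant in time under $Q$. Suppose also that
$0<\pi(U)<1$, and let $f=(I-P)\bone_U$. Then $v(f,P)<\infty$. But
under $Q$, the covariance of $\frac1N\sum_if(X_i)$ with $\bone_U(X_1)$
is $\cE(\bone_U)$ for every $N$, and this is positive by~(B). So
$v(f,Q)=\infty$, a contradiction.

It follows that every measurable subset of $\{x:Q_0(x,S)=0\}$ has
probability 0 or 1. Since $\pi$ is not a point mass, this set is null.
\qed

Now let $\tau$ be the infimum of those $t>0$ for which $\theta(x,y)=0$
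whenever $\max(w(x),w(y))>t$. This is finite, since $w$ is bounded,
and the theorem asserts that $\tau=0$. Suppose instead that $\tau>0$.
Take $\kappa\ge1$ satisfying~(B) for $t=\tau/2$, and put
$$
\eps=\frac1{6\kappa},\qquad \tau_0=\frac{\tau}{1+\eps},\qquad
\Lambda=\{\tau_0<w\le\tau\}.
$$
We will show that $\theta(x,y)=0$ whenever $x$ or $y$ is in $\Lambda$,
contradicting the definition of $\tau$. By that definition
and~\eqref{theta},
\begin{equation}\label{small}
-1\ \le\ \theta(x,y)\ \le\ \eps\qquad\mbox{for }y\in\Lambda .
\end{equation}
We write $L^2(A)$ for the functions in $L^2(\pi)$ that vanish
outside~$A$.

\begin{lemma}\label{noise}
For $y\in\Lambda$, we have $0\le m(y)\le\eps$ and
$\int|\theta(x,y)|\,P_0(y,dx)\le2\eps$. Hence
$\cE(u_g)\le4\eps\|g\|^2$ for $g\in L^2(\Lambda)$.
\end{lemma}

\proof
It is enough to show that $m\ge0$ on $\Lambda$, since the rest then
follows from~\eqref{small} and~\eqref{thomson}. Suppose that
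$B=\Lambda\cap\{m<0\}$ has positive probability. Let $a(x)=P_0(x,S)$,
and put $s=m/a$ on $B$ and $s=0$ elsewhere. Since $a+m>0$ by
Lemma~\ref{ergodic}, we have $-1<s<0$ on $B$.

Identify $S$ with a Borel subset of $[0,1]$, and partition $B$ into
cells $C$ using dyadic intervals. By~(A) and dominated convergence,
$$
\delta\ :=\ \int\max_CP_0(x,C)\,\pi(dx)
$$
tends to zero as the partition is refined. Let $g$ be zero outside
$B$, and equal to an independent random sign on each cell. Write $\E$
for the average over these signs. The set of pairs lying in a common
cell has $c$-measure at most $\delta$, so
\begin{equation}\label{limits}
\E\,\inn g{\Delta g}\ \to\ \int_Bm\,d\pi,\qquad
\E\,\cE(sg)\ \to\ \int_Bas^2\,d\pi\ =\ \int_Bms\,d\pi .
\end{equation}

By~\eqref{Dpoint}, $\Delta g=(I-P)(sg)+e$, where
$e(x)=\int(s(y)-\theta(x,y))\,g(y)\,P_0(x,dy)$. Since
$|s(y)-\theta(x,y)|\le2$ for $y\in B$,
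$$
\E\,e(x)^2\ \le\ 4\sum_CP_0(x,C)^2\ \le\ 4\,P_0(x,B)\,\max_CP_0(x,C).
$$
The function $e$ has mean zero. So in bounding $\inn ue$ for bounded
$u$, we may add a constant to $u$ to make
$\int_\Lambda u^2\,d\pi\le\kappa\,\cE(u)$. Using
$u(x)^2\le2u(y)^2+2(u(y)-u(x))^2$, we then get
$$
\int u(x)^2\,P_0(x,B)\,\pi(dx)\ \le\ (2\kappa+4)\,\cE(u).
$$
The Cauchy--Schwarz inequality now gives
$\|e\|_*^2\le(2\kappa+4)\int e(x)^2/P_0(x,B)\,\pi(dx)$, with $0/0=0$.
Hence $\E\,\|e\|_*^2\le4(2\kappa+4)\,\delta\to0$.

Finally, $\|\Delta g\|_*\le\cE(sg)^{1/2}+\|e\|_*$, so
by~\eqref{limits},
$$
\limsup\ \E\,T(g)\ \le\ \int_Bm\,(1+s)\,d\pi\ <\ 0 .
$$
This contradicts $T\ge0$.
\qed

The next lemma uses the hybrid chain of Section~\ref{sec-hybrid}. On a
general space it is not automatic that this chain has an invariant
density, but Lemma~\ref{noise} lets us construct one.

\begin{lemma}\label{cut}
If $A=\Lambda\cap\{w>t\}$ for some $t$, then $\theta=0$ on
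$A^c\times A$, and $\Delta\bone_A=0$.
\end{lemma}

\proof
We may assume that $\pi(A)>0$. If $x\notin A$ and $y\in A$, then
either $w(x)>\tau$ or $w(x)<w(y)$. So $\theta\le0$ on $A^c\times A$.

Let $Z$ be the vector space of functions $\rho$ with
$\cE(\rho)<\infty$ for which $\rho+u_g$ is constant, where
$g=\rho\bone_A$. (Note that $g\in L^2(A)$, by~(B).) Choose each $u_g$
to have mean zero over $A$. By~(B) and Lemma~\ref{noise}, the map
$g\mapsto u_g\bone_A$ on $L^2(A)$ has norm at most
$\sqrt{4\eps\kappa}<1$. So for each constant $b$, the equation
$g+u_g\bone_A=b\bone_A$ has exactly one solution, and $\rho=b-u_g$ is
the only element of $Z$ with mean $b$ over $A$. Thus $Z$ is
one-dimensional.

We next describe $Z$ by a balance equation. Put
$\sigma(x,y)=1+\bone_A(y)\,\theta(x,y)$, which lies in $[0,2]$. For
any $\rho$ with $\cE(\rho)<\infty$, and $g=\rho\bone_A$, let
\begin{align*}
J_\rho(x,y)\ &:=\ \rho(y)\,\sigma(x,y)-\rho(x)\,\sigma(y,x)\\
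&\phantom{:}=\ \rho(y)-\rho(x)+g(y)\,\theta(x,y)-g(x)\,\theta(y,x).
\end{align*}
This is an antisymmetric function in $L^2(c)$. Put
$j_\rho(y)=\int J_\rho(x,y)\,P_0(y,dx)$. By~\eqref{riesz}, for bounded
$h$,
\begin{equation}\label{balance}
\cE(h,\,\rho+u_g)\ =\ \half\int(h(y)-h(x))\,J_\rho(x,y)\,dc
\ =\ \int h\,j_\rho\,d\pi .
\end{equation}
So $\int j_\rho\,d\pi=0$ always, and $\rho\in Z$ if and only if
$j_\rho=0$.

Now fix $\rho\in Z$ with mean 1 over $A$. Where $\rho>0$ we have
$j_{\rho^+}\le j_\rho=0$, and where $\rho\le0$ we have
$j_{\rho^+}\le0$ directly from the definition. Since $j_{\rho^+}$
integrates to zero, it is zero. So $\rho^+\in Z$ is a positive
multiple of $\rho$, which means that $\rho\ge0$.

Let $g=\rho\bone_A$ and $k=\rho-g$. For $h\in L^2(A)$,
equation~\eqref{riesz} gives
$\cE(k,u_h)=-\int k(x)h(y)\theta(x,y)\,dc$. Since $u_g=-\rho$ in
$\cH$,
$$
T(g)\ =\ \cE(g+u_g,\,u_g)\ =\ -\cE(k,u_g)\ =\
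\int k(x)\,g(y)\,\theta(x,y)\,dc\ \le\ 0 .
$$
Therefore $T(g)=0$, and
\begin{equation}\label{vanish}
k(x)\,g(y)\,\theta(x,y)\ =\ 0 .
\end{equation}

It remains to show that $\rho$ is constant. If $h\in L^2(\{g>0\})$,
then $\cE(k,u_h)=0$ by~\eqref{vanish}, so~\eqref{Tbil2} gives
$$
0\ =\ -2\,T(g,h)\ =\ \cE(h,\rho)+\cE(\rho,u_h)\ =\
\int h(y)\,(\rho(y)-\rho(x))\,\sigma(x,y)\,dc .
$$
Hence
\begin{equation}\label{harmonic}
\int(\rho(x)-\rho(y))\,\sigma(x,y)\,P_0(y,dx)\ =\ 0
\end{equation}
where $g(y)>0$. Where $k(y)>0$, we have $\sigma(x,y)=1$, and
$J_\rho(x,y)=\rho(y)-\rho(x)$ by~\eqref{vanish},
so~\eqref{harmonic} follows from $j_\rho=0$. Thus~\eqref{harmonic}
holds wherever $\rho(y)>0$.

Now take $h=1/(1+\rho)$, so that
$h(y)-h(x)=(\rho(x)-\rho(y))\,h(x)h(y)$. From~\eqref{balance}, and
from~\eqref{harmonic} multiplied by $\rho(y)h(y)^2$, we obtain
\begin{align*}
\int\rho(y)\,\sigma(x,y)\,(\rho(x)-\rho(y))\,h(x)\,h(y)\,dc\ &=\ 0,\\
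\int\rho(y)\,\sigma(x,y)\,(\rho(x)-\rho(y))\,h(y)^2\,dc\ &=\ 0 .
\end{align*}
Both integrands are bounded in absolute value by
$2|\rho(x)-\rho(y)|$, and so are integrable. Subtracting,
$$
\int\rho(y)\,\sigma(x,y)\,(\rho(x)-\rho(y))^2\,h(x)\,h(y)^2\,dc\ =\ 0 .
$$
The set where $\sigma=0$ has $F$-measure zero. It follows that
$F(U^c\times U)=0$ for $U=\{\rho>b\}$, for every $b\ge0$. By
Lemma~\ref{ergodic}, $\rho$ is constant, so $\rho=1$.
Then~\eqref{vanish} says that $\theta=0$ on $A^c\times A$, and
$u_{\bone_A}=0$ in $\cH$ says that $\Delta\bone_A=0$.
\qed

Lemma~\ref{cut} shows that $\Delta$ acts on $L^2(\Lambda)$ as a
triangular operator. We finish by showing that its diagonal blocks are
negligible, an idea familiar from the theory of Volterra
operators~\cite{GohbergKrein}.

\begin{lemma}\label{layer}
$\Delta g=0$ for all $g\in L^2(\Lambda)$.
\end{lemma}

\proof
Divide $(\tau_0,\tau]$ into $n$ equal intervals, each open on the
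left. Let $\Lambda_1,\ldots,\Lambda_n$ be the corresponding subsets of
$\Lambda$, in decreasing order of $w$, and let
$A_i=\Lambda_1\cup\cdots\cup\Lambda_i$. For $x\in\Lambda_i$, put
$p(x)=\int_{\Lambda_i}\theta(x,y)^+\,P_0(x,dy)$, and let
$\eta_i=\int_{\Lambda_i}p\,d\pi$. By~\eqref{theta}, on
$\Lambda_i\times\Lambda_i$ we have $\theta^+\le\eps/n$, and
$\theta^+=0$ unless $w(x)>w(y)$. Since $c$ is finite,
\begin{equation}\label{etas}
n\sum_{i=1}^n\eta_i\ \le\
\eps\,c\big(\{0<w(x)-w(y)\le\eps\tau_0/n\}\big)\ \to\ 0
\qquad\mbox{as }n\to\infty .
\end{equation}

By Lemma~\ref{cut} and~\eqref{Dpoint}, $\Delta$ maps each $L^2(A_i)$
into itself. For $x\in\Lambda_i$, the facts that $\Delta\bone_{A_i}=0$
and that $\theta=0$ on $\Lambda_i\times A_{i-1}$ give
$m(x)=\int_{\Lambda_i}\theta(x,y)\,P_0(x,dy)$. Since $m(x)\ge0$, it
follows that
\begin{equation}\label{rows}
m(x)\le p(x),\qquad
\int_{\Lambda_i}|\theta(x,y)|\,P_0(x,dy)\ \le\ 2p(x)\ \le\ 2\eps .
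\end{equation}
Taking $n=1$ here, and using Lemma~\ref{noise}, the integral operator
in~\eqref{Dpoint} has absolute row and column integrals at most
$2\eps$ on $\Lambda$. So the norm of $\Delta$ on $L^2(\Lambda)$ is at
most $3\eps=1/(2\kappa)$, and on this space we can define
$$
M\ :=\ \Delta\,(I+\kappa\Delta)^{-1}
$$
by a convergent power series.

For $g\in L^2(\Lambda)$, the function $\Delta g$ has mean zero and
vanishes outside $\Lambda$, so (B) gives
$\|\Delta g\|_*^2\le\kappa\|\Delta g\|^2$. Any $h\in L^2(\Lambda)$ can
be written as $(I+\kappa\Delta)g$, and then
$$
\inn h{Mh}\ =\ \inn g{\Delta g}+\kappa\|\Delta g\|^2\ \ge\ T(g)\ \ge\ 0 .
$$
Hence $h\mapsto\inn h{Mh}^{1/2}$ satisfies the triangle inequality.

For $h\in L^2(\Lambda_i)$, let $\Delta_ih=\bone_{\Lambda_i}\Delta h$.
Since $\Delta$ is block triangular, the $i$th diagonal block of $M$ is
$\Delta_i(I+\kappa\Delta_i)^{-1}$. By~\eqref{rows},
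$|\Delta_ih(x)|\le3p(x)\|h\|_\infty$. In particular,
$(I+\kappa\Delta_i)^{-1}$ has norm at most 2 on bounded functions. So
if $h$ and $h'$ vanish outside $\Lambda_i$ and are bounded in absolute
value by 1, then
\begin{equation}\label{blocks}
|\inn{h'}{Mh}|\ \le\ 6\eta_i .
\end{equation}
For any $h\in L^2(\Lambda)$ with $|h|\le1$, the triangle inequality
and~\eqref{etas} now give
$$
\inn h{Mh}^{1/2}\ \le\ \sum_{i=1}^n(6\eta_i)^{1/2}\ \le\
\Big(6n\sum_{i=1}^n\eta_i\Big)^{1/2}\ \to\ 0 .
$$
Since $M$ does not depend on $n$, we conclude that $M^*=-M$. But a
block triangular operator with this property is block diagonal. So
by~\eqref{blocks}, $|\inn{h'}{Mh}|\le6\sum_i\eta_i\to0$ for all
$h,h'\in L^2(\Lambda)$ bounded by 1. Thus $M=0$, and hence $\Delta=0$
on $L^2(\Lambda)$.
\qed

\newpartitle{Proof of Theorem~\ref{general}}
For disjoint sets $U$ and $V$, equation~\eqref{Dweak} gives
$\inn{\bone_U}{\Delta\bone_V}=-\int_{U\times V}\theta\,dc$. Countably
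many such rectangles cover the complement of the diagonal, on which
$c$ is concentrated. So Lemma~\ref{layer} implies that $\theta=0$ on
$S\times\Lambda$.

For $g\in L^2(\Lambda)$, we now have $u_g=0$ and $T(g)=0$. Hence
by~\eqref{Tbil2}, $\inn g{\Delta h}=2\,T(g,h)=0$ for every $h\in\cD$.
Taking $g=\bone_U$ and $h=\bone_V$, with $U\subseteq\Lambda$ and
$V\subseteq\{w>t\}\setminus\Lambda$, and letting $t$ decrease to zero,
shows that $\theta=0$ on $\Lambda\times\Lambda^c$.

Therefore $\theta(x,y)=0$ whenever $\max(w(x),w(y))>\tau_0$. Since
$\tau_0<\tau$, this contradicts the definition of $\tau$. So $\tau=0$
and $F=c$, which means that $Q(x,\cdot)=P(x,\cdot)$ for almost
every~$x$.
\qed

\end{document}
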